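# Learning curves for wide neural networks beyond all orders: A convergent series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Very wide neural networks often predict like Gaussian processes (GPs), so their learning curves are dataset averages of GP regression. Cohen, Malka and Ringel derived two terms of a formal expansion of this average, and later work rigorously established a self-consistent leading approximation. Here we give an explicit series that converges to the exact learning curve for every bounded kernel, input distribution, square-integrable target, positive noise parameter and dataset size. Its $k$-th term involves only $k$ training points. Its partial sums improve geometrically until the relative error is exponentially small in $1/\delta$, where $\delta$ is an explicit crossing parameter, and an example shows that this exponential term is necessary. We apply the series to the noiseless neural tangent kernel on the hypersphere in $d$ dimensions. For polynomially many samples $N$, the standard spectral formula has relative error $O(N^{-1/2})$, and $O(\log d)$ further terms give any inverse power of $d$. From a fixed power of $d$ up to $e^{cd}$ samples, the series reaches relative error $e^{-cd}$.

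## I. INTRODUCTION

Highly over-parameterized networks are among the few deep learning models whose predictions are known exactly. Under suitable training protocols they perform GP regression, either with observation noise or, for the neural tangent kernel (NTK), without it [1, 2]. Predicting how well they generalize still requires averaging the inverse of a large random matrix over all datasets.

Cohen, Malka and Ringel [1] treated this average as a field theory. For a Poisson number of samples with mean $\eta$, they found

$$\mathbb E\,g^*=g^*_{EK}+g^*_{SL}+O(\eta^{-3}),\tag{1}$$

together with a matching formula for the test error. Here $g^*_{EK}$ is the equivalent kernel (EK) predictor and $g^*_{SL}$ is a sub-leading correction. Their derivation uses replicas, does not bound the remainder, and needs the posterior variance to be small compared with the noise.

In this work we replace Eq. (1) by a convergent series with explicit remainder bounds (Theorem 1). It makes no independence, concentration or moment assumption on the features of the kernel. It allows posterior variances comparable to the noise, and it covers a fixed number of samples as well as a Poisson number. We then carry it over to the noiseless NTK (Theorem 2).

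Section II reviews earlier results and Sec. III fixes the setting. Section IV presents the series. Sections V and VI treat uniform data on the hypersphere and the noiseless case, and Sec. VII discusses limitations. The longer proofs are in the appendices.

## II. PRIOR WORKS

Malzahn and Opper [3] introduced the Poisson ensemble and the self-consistent approximation that we expand around. They also proposed, at a formal level, that their approximations be corrected systematically. Related spectral formulas appear in [4, 5], and Ref. [6] derives input-dependent effective noise by a renormalization argument.

Rigorous work has concentrated on the leading approximation. On the hypersphere, Refs. [7, 8] found the limiting error for $N$ polynomial in $d$. Cheng and Montanari [9] obtained relative error bounds for concentrated features, and Refs. [10, 11] give recent leading-order laws for other estimators and feature distributions.

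The closest result is that of Misiakiewicz and Saeed [12], who assume concentration of the features and moment bounds on the target. On the hypersphere their relative error is

$$\tilde O\Big(\sqrt{d^{\ell-1}/N}+\sqrt{N/d^{\ell+1}}\Big),$$

where $\ell$ is the integer nearest to $\log N/\log d$. This is never smaller than $d^{-1/2}$. Their bound concerns a typical dataset, whereas ours, like Eq. (1), concern the dataset average. We know of no earlier exponentially accurate expansion of this average for general kernels.

Several ingredients are borrowed.

- Cancelling single scattering by a self-consistent background is the coherent potential approximation [13]. An interpolation that keeps the self-consistent solution fixed is used in [9].
- The Fock representation of a Poisson process is classical [14], and our fixed-$N$ version is a Holstein–Primakoff transformation. Truncating a resolvent equation by degree appears in [15].
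- Controlling the departure from free probability by a crossing parameter follows [16].
- Trading the tail of the NTK for noise is due to [1]; see also [7].

## III. THEORETICAL BACKGROUND

### A. GP regression and learning curves

Let $\mu$ be a probability measure on a standard Borel space, and let $g\in L^2(\mu)$ be the target. Norms of functions are $L^2(\mu)$ norms unless marked otherwise. Given a dataset $D$, the predictor and the learning curve are

$$g^*=K(\cdot,D)\,[K(D)+\sigma^2]^{-1}g(D),\qquad R=\mathbb E\|g-g^*\|^2 .$$

The points of $D$ are drawn independently from $\mu$. In the *grand-canonical* ensemble their number is Poisson with mean $\eta$. In the *canonical* ensemble it is a fixed $N$, and we put $\eta=N$. Label noise can be included as an extra input coordinate that the kernel ignores.

Until Sec. VI we take $\sigma^2>0$. We write $K(x,y)/\sigma^2=\langle k_x,k_y\rangle$, where $x\mapsto k_x$ is a measurable map into a separable real Hilbert space $\mathcal H$ and is not almost everywhere zero. We assume only that $\kappa=\sup_x|k_x|^2$ is finite.

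### B. The self-consistent free theory

For a weight function $0<w\le1$, put

$$P_w=1+\eta\int d\mu_x\,w(x)k_xk_x^T,\qquad \Gamma_w(x,y)=\langle k_x,P_w^{-1}k_y\rangle .$$

The EK corresponds to $w=1$. We instead use the unique solution (App. A) of

$$w(x)=\frac1{1+\Gamma_w(x,x)},\tag{2}$$

and drop the subscript. The free predictor and its residual are

$$g_0=\eta\int d\mu_y\,\Gamma(\cdot,y)w(y)g(y),\qquad \rho=g-g_0 .$$

Define $v_x=\sqrt{w(x)}\,P^{-1/2}k_x$, $G_{xy}=\langle v_x,v_y\rangle$ and $\varphi=\sqrt w\,\rho$. Then

$$p(x):=|v_x|^2=1-w(x),\qquad \Sigma:=\eta\int d\mu_x\,v_xv_x^T=1-P^{-1}\preceq1-\frac1{1+\kappa\eta}.\tag{3}$$

Our bounds involve

$$q=\operatorname{ess\,sup}p,\qquad u=1-q\ge\frac1{1+\kappa},\qquad \theta=\frac{1+q}2<1 .$$

They also involve a *crossing parameter* $\delta>0$, which may be any number satisfying

$$\delta^2\ \ge\ q\,\sup_{|a|\le1}\ \eta\int d\mu_x\,\langle v_x,a\rangle^4 .\tag{4}$$

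In the canonical ensemble we also require $\delta\ge(uN)^{-1/2}$.

There are two simple reasons for $\delta$ to be small.

1. By Eq. (3), $\delta=q$ always satisfies Eq. (4). Also $\Gamma_1\preceq\Gamma\preceq\Gamma_1/u$ gives $q\le\sup_x\Gamma_1(x,x)$. So $\delta$ is small whenever the EK posterior variance is uniformly small compared with the noise.
2. If $\|f\|_4^4\le\chi\|f\|^4$ for all $f=\langle k_\cdot,a\rangle$, then $\delta=u^{-1}\sqrt{\chi/\eta}$ is allowed. This applies even when $q$ is of order one.

The self-consistent approximation to $R$ is the sum of the ladder diagrams

$$L_k=\eta^k\int d\mu^{k+1}\,\rho(x_1)^2\prod_{j=1}^k w(x_j)^2\,\Gamma(x_j,x_{j+1})^2,\qquad k\ge0 .$$

Here $L_0=\|\rho\|^2$. Since $\eta\int d\mu_y\,G_{xy}^2\le q$, we have $0\le L_k\le q^k\|\rho\|^2/u$.

## IV. A CONVERGENT SERIES FOR GP LEARNING CURVES

### A. Corrections of every order

Insert $k$ points $X=(x_1,\dots,x_k)$ into the free theory, with strengths $s=\operatorname{diag}(s_1,\dots,s_k)$. The residual becomes

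$$\Delta=\rho-\Gamma(\cdot,X)\,[1+s\,\Gamma(X,X)]^{-1}s\,\rho(X).\tag{5}$$

For a function $F$ of $X$ and $s$, let

$$\nabla_jF=F|_{s_j=1}-F|_{s_j=0},\qquad \partial_jF=w(x_j)\,\frac{\partial F}{\partial s_j}\Big|_{s_j=0},$$

and define

$$\mathcal T_k[F]=\frac{\eta^k}{k!}\int d\mu^k\sum_{I\subseteq\{1,\dots,k\}}\pi_{|I|}\prod_{j\in I}\nabla_j\prod_{j\notin I}(-\partial_j)\,F .\tag{6}$$

In the grand-canonical ensemble $\pi_i=1$, so the sum is simply $\prod_j(\nabla_j-\partial_j)F$. In the canonical ensemble $\pi_i=N(N-1)\cdots(N-i+1)/N^i$.

The terms of our series are

$$R_k=\mathcal T_k\big[\|\Delta\|^2\big],\qquad \rho_k=\mathcal T_k[\Delta].$$

Equation (2) gives $R_0=L_0$, $R_1=L_1$, $\rho_0=\rho$ and $\rho_1=0$. The first correction to the mean residual, in the grand-canonical ensemble, is

$$\rho_2(x_*)=\frac{\eta^2}{\sqrt{w(x_*)}}\int d\mu_xd\mu_y\;G_{x_*y}\,\frac{G_{xy}^3\,\varphi(x)-G_{xy}^4\,\varphi(y)}{1-G_{xy}^2}.$$

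The $m$-th approximation keeps $m$ terms exactly, and only the ladders after that:

$$R^{[m]}=\sum_{k<m}R_k+\sum_{k\ge m}L_k .$$

In particular, $R^{[1]}$ is the self-consistent approximation.

### B. Convergence and accuracy

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds in the setting of Sec. III.*

*(a) In both ensembles, $R=\sum_kR_k$ and $\mathbb E\,g^*=g-\sum_k\rho_k$. Both series converge absolutely.*

*(b) In both ensembles, for $1\le m\le cu^2/\delta$,*

$$\big|R-R^{[m]}\big|\le\epsilon_m\|\rho\|^2,\qquad \Big\|\mathbb E\,g^*-g+\sum_{k<m}\rho_k\Big\|\le\epsilon_m\|\rho\|,\tag{7}$$

*where*

$$\epsilon_m=Cu^{-7}\Big[m\,\delta\,\theta^m+(1+\kappa\eta)^2e^{-cu^3/\delta}\Big].\tag{8}$$

*(c) In the grand-canonical ensemble, for $1\le m\le c/q$, Eq. (7) also holds with $\sum_{k<m}R_k$ in place of $R^{[m]}$ and with*

$$\epsilon_m=(Cmq)^m+C(1+\kappa\eta)^2e^{-c/q}.$$

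The proof is in Apps. A–D. Since $R^{[1]}\ge\|\rho\|^2$, we have $R\ge\|\rho\|^2/2$ as soon as $\epsilon_1\le1/2$. The bounds are then relative errors, uniform over all targets.

For example, if $\kappa$ and the kurtosis $\chi$ are bounded, part (b) reaches relative error $e^{-c'\sqrt\eta}$ for large $\eta$. Here $c'$ depends only on those two bounds.

### C. The EK and its sub-leading correction

In our units, the correction found in [1] is

$$g^*_{SL}=-\eta\int d\mu_x\,\Gamma_1(\cdot,x)\,\Gamma_1(x,x)\,\big(g-g^*_{EK}\big)(x).$$

The resolvent identity gives $g_0=g^*_{EK}-\eta\Gamma_1(p\rho)$, where the integral operator $\eta\Gamma_1$ has norm at most one. For small $q$ it follows that $\rho=g-g^*_{EK}+O(q\|\rho\|)$. The bounds $\Gamma_1\preceq\Gamma\preceq\Gamma_1/u$ give $p(x)=\Gamma_1(x,x)+O(q^2)$. Part (c) with $m=2$ therefore yields

$$\big\|\mathbb E\,g^*-g^*_{EK}-g^*_{SL}\big\|\le C\big[q^2+(1+\kappa\eta)^2e^{-c/q}\big]\,\|\rho\| .$$

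For a fixed kernel of finite rank and a target in its range, both $q$ and $\|\rho\|$ are $O(1/\eta)$. This proves Eq. (1) in that case, and supplies a remainder bound for other kernels.

### D. The exponential term is necessary

Take $K/\sigma^2\equiv\kappa$ and $g\equiv1$ in the grand-canonical ensemble. Fix $\eta\ge2$ and let $\kappa\to\infty$. Then $q<1/\eta$ and $q\to1/\eta$, so $u\ge1/2$, and we take $\delta=q$.

Here $\rho=1/(1+\kappa\eta w)$, and $R^{[m]}/\rho^2$ has a finite limit for each $m$. The empty dataset alone contributes $e^{-\eta}$ to $R$. Hence, for each $m$ and all large $\kappa$,

$$R-R^{[m]}\ \ge\ \tfrac18(1+\kappa\eta)^2e^{-1/\delta}\,\|\rho\|^2 .$$

So the dependence of the last term of Eq. (8) on $\delta$ and $\kappa\eta$ is optimal, up to the constant in the exponent.

## V. UNIFORM DATASETS

Let $\mu$ be uniform on $S^{d-1}$ with $d\ge3$, and let $K$ be rotation invariant. Denote by $\lambda_l$ its eigenvalue on the harmonics of degree $l$, by $\deg(l)$ their number, and by $g_l$ the projection of $g$ on them.

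By uniqueness, $w$ is constant. Put $\lambda_*=\sigma^2/(\eta w)$. Then Eq. (2) and the ladder sum $R^{[1]}$ become the spectral formula of [5]:

$$\eta=\frac{\sigma^2}{\lambda_*}+\sum_l\frac{\deg(l)\lambda_l}{\lambda_l+\lambda_*},\qquad \gamma=\frac1\eta\sum_l\frac{\deg(l)\lambda_l^2}{(\lambda_l+\lambda_*)^2},$$

$$R_{\rm spec}=\frac1{1-\gamma}\sum_l\frac{\lambda_*^2\,\|g_l\|^2}{(\lambda_l+\lambda_*)^2}.\tag{9}$$

Note that $\gamma=\eta\int d\mu_y\,G_{xy}^2\le q$.

**Lemma 1.** *Let $\eta>1$, and let $\ell\ge0$ be the least integer with $\deg(\ell+1)\ge\eta^2$. Then $\delta=4\cdot3^\ell\eta^{-1/2}$ satisfies Eq. (4).*

*Proof.* By Eq. (3), the eigenvalue of $G$ in degree $l$ is at most $\min(1/\eta,1/\deg(l))$. Split $f=\langle v_\cdot,a\rangle$ into its part $f_\le$ of degree at most $\ell$ and the rest $f_>$.

Polynomials of degree at most $\ell$ on the sphere satisfy $\|f\|_4\le3^{\ell/2}\|f\|$ [17], so $\|f_\le\|_4^4\le9^\ell\eta^{-2}$. The addition theorem and Cauchy–Schwarz give $|f_>|\le1$. Since $\deg(l)$ is increasing, $\|f_>\|_4^4\le\|f_>\|^2\le\eta^{-2}$. Thus $\eta\|f\|_4^4\le16\cdot9^\ell/\eta$. ∎

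We use two consequences for large $d$. Both follow from $\deg(l)\ge((d-1)/l)^l$.

- If $\eta\le d^\alpha$, then $\ell$ is bounded, and Eq. (4) holds with $\delta=C_\alpha\eta^{-1/2}$.
- If $\eta\le e^{cd}$ with $c$ small, then $\ell\le(d-1)/9^6$. Hence $9^{6\ell}\le\deg(\ell)<\eta^2$, and Eq. (4) holds with $\delta=4\eta^{-1/3}$.

## VI. GENERALIZATION IN THE NOISELESS NTK REGIME

Let $K(x,y)=\sum_jb_j(x\cdot y)^j$ with $b_j\ge0$ and $\sum_jb_j\le1$, and allow $\sigma^2\ge0$. Following [1], the *renormalized model* at scale $r$ has kernel $K^{(r)}=\sum_{j\le r}b_j(x\cdot y)^j$ and noise $\sigma^2+\sigma_r^2$, where $\sigma_r^2=\sum_{j>r}b_j$. Write $R_r^{[m]}$ for its $m$-th approximation.

We assume that, for some $a,\beta>0$,

$$\sigma^2+\sigma_r^2\ge a\,r^{-\beta}\qquad(r\ge1).\tag{10}$$

This is automatic when $\sigma^2>0$ is fixed. For a fixed fully connected ReLU NTK it holds at $\sigma^2=0$ with $\beta=1/2$. Indeed, as a function of $t=x\cdot y$, that kernel satisfies $K(1)-K(t)\sim\text{const}\cdot\sqrt{1-t}$ as $t\uparrow1$ [18]. Karamata's Tauberian theorem, applied to $\sum_r\sigma_r^2t^r=(K(1)-K(t))/(1-t)$, then gives $\sigma_r^2\asymp r^{-1/2}$.

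**Theorem 2.** *Assume Eq. (10). The following holds in both ensembles, for every $g\in L^2(\mu)$ and all $d\ge d_0$. The constants $c,C,d_0$ depend only on $a$ and $\beta$, and in part (a) also on $\alpha$.*

*(a) For each $\alpha\ge1$ there is $r=r(\alpha,\beta)$ such that, for $d\le\eta\le d^\alpha$ and $1\le m\le c\sqrt\eta$,*

$$\big|R-R_r^{[m]}\big|\le C\big(\eta^{-1/2}e^{-cm}+d^{-\alpha}\big)R .$$

*Moreover, Eq. (9) for the original kernel satisfies $|R-R_{\rm spec}|\le C\eta^{-1/2}R$.*

*(b) Put $\beta'=1/(6+24\beta)$. For $d\le\eta\le e^{cd}$ there are $r$ and $m\le\eta^{1/3}$, independent of $g$, such that*

$$\big|R-R_r^{[m]}\big|\le\exp\big(-c\min(d,\eta^{\beta'})\big)\,R .$$

The proof is in App. E. Part (a) includes the multiple-descent peaks at $\eta\asymp d^\ell$.

## VII. DISCUSSION AND OUTLOOK

The self-consistent theory is the start of an exact series. Until the exponential term of Eq. (8) takes over, relative accuracy $\epsilon$ needs only $O(u^{-1}\log(1/u\epsilon))$ inserted points, however large the dataset is.

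Three limitations remain. We describe the averages of the predictor and of the test error, and not the fluctuations of the test error. The integrals in Eq. (6) contain cancellations, and we make no claim that they are cheap to evaluate. Finally, the noiseless result relies on high dimension, so it does not cover noiseless regression in fixed dimension. Extending the method to that case, and to non-quadratic losses, is left open.

## APPENDIX A: AN INTERPOLATION AND THE EXACT SERIES

**The fixed point.** If $|\log(w/w')|\le s$ everywhere, then $e^{-s}\Gamma_{w'}\preceq\Gamma_w\preceq e^s\Gamma_{w'}$. On $(0,\kappa]$, the derivative of $\log(1+x)$ with respect to $\log x$ is at most $\kappa/(1+\kappa)$. So the right side of Eq. (2) is a contraction for the metric $\sup|\log(w/w')|$ on measurable functions with values in $[1/(1+\kappa),1]$. It has a unique fixed point.

**The interpolation.** For a signed measure $\nu$, define, whenever these expressions exist,

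$$M[\nu]=1+\int d\nu\,\frac{vv^T}{w},\qquad b[\nu]=\int d\nu\,\frac{v\varphi}{w},\qquad \Delta[\nu]=\rho-\frac{\langle v_\cdot,\,M[\nu]^{-1}b[\nu]\rangle}{\sqrt w}.$$

For $\nu=\sum_js_j\delta_{x_j}$, with $\delta_x$ a point mass, this is Eq. (5).

Let $D_t$ be obtained by keeping each point of $D$ independently with probability $t$. Put

$$\nu_t=\sum_{x\in D_t}\delta_x-t\eta\,w\mu,\qquad R(t)=\mathbb E\int d\mu\,\Delta[\nu_t]^2 .$$

By Eq. (3),

$$M[\nu_t]\succeq1-t\Sigma\succeq(1+\kappa\eta)^{-1}\qquad(0\le t\le1).\tag{A1}$$

We claim that $\Delta[\nu_1]=g-g^*$. Write $g^*=\langle k_\cdot,a^*\rangle$ and $g_0=\langle k_\cdot,a_0\rangle$. The normal equations are $(1+\sum_Dk_xk_x^T)a^*=\sum_Dk_xg(x)$ and $a_0=\eta\int d\mu\,wk\rho$. Hence

$$\Big(1+\sum_Dk_xk_x^T\Big)(a^*-a_0)=\int d\nu_1\,k\rho .$$

Multiplying by $P^{-1/2}$ gives $M[\nu_1]P^{1/2}(a^*-a_0)=b[\nu_1]$, which proves the claim. In particular $R(1)=R$.

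**Proof of Theorem 1(a).** A function of a finite configuration is the sum, over all subconfigurations, of its iterated differences at the empty one. The $i$-th factorial moment measure of $D_t$ is $\pi_i(t\eta\mu)^i$. Therefore

$$R(t)=\sum_{i\ge0}\frac{\pi_i(t\eta)^i}{i!}\int d\mu^i\;\nabla_1\cdots\nabla_i\int d\mu\;\Delta\Big[\sum_{j\le i}s_j\delta_{x_j}-t\eta w\mu\Big]^2.\tag{A2}$$

For complex $t$ with $|t|<1/\|\Sigma\|$, every operator $M$ occurring here has real part at least $1-|t|\|\Sigma\|$. Locally uniformly in this disc, the integrand is thus bounded by a constant times $2^i(1+\sum_j|\rho(x_j)|)^2$. This justifies Eq. (A2) and shows that $R(t)$ is analytic in the disc, whose radius exceeds one.

The functional $\Delta$ is analytic in the pair $(M,b)$, which is affine in $\nu$. By multilinearity, its $j$-th derivative along $w\mu$ is the $\mu^j$-integral of its mixed derivatives along $w(y_1)\delta_{y_1},\dots,w(y_j)\delta_{y_j}$. The same holds for $\int d\mu\,\Delta^2$. Collecting the terms with $i+j=k$ shows that the coefficient of $t^k$ in $R(t)$ is $R_k$.

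In the same way, $\mathbb E\,\Delta[\nu_t]=\sum_kt^k\rho_k$. Setting $t=1$ finishes the proof. ∎

## APPENDIX B: PHRASING THE PROBLEM IN FOCK SPACE

In Apps. B and C we work in the grand-canonical ensemble. Appendix D gives the changes for fixed $N$.

Let $\mathbb F$ be the space of sequences of symmetric $\mathcal H$-valued functions $\psi_k(x_1,\dots,x_k)$, with

$$\|\psi\|^2=\sum_{k\ge0}\frac{\eta^k}{k!}\int d\mu^k\,|\psi_k|^2 .$$

We call $k$ the *level*. Let $\mathbb G$ be the analogous space of scalar functions $\xi_k(x;x_1,\dots,x_k)$, where the extra variable $x$ is integrated against $\eta\mu$. The functions $w$ and $p$ act on $\mathbb G$ by multiplication in $x$, and $\varphi$ is an element of $\mathbb G$ at level zero.

Define two maps from $\mathbb F$ to $\mathbb G$, level by level:

$$(J\psi)_k(x;X)=\langle v_x,\psi_k(X)\rangle,\qquad (A\psi)_k(x;X)=\langle v_x,\psi_{k+1}(x,X)\rangle .$$

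By Eq. (3), $\|J\|\le1$. The map $A$ is bounded on each level, with transpose

$$(A^T\xi)_{k+1}(x_0,\dots,x_k)=\sum_jv_{x_j}\,\xi_k\big(x_j;(x_i)_{i\ne j}\big).$$

**Lemma 2.** *Let $O$ be a bounded symmetric operator on $\mathcal H$, and let $\omega(x)$ be a bounded function. Then*

$$AOA^T=\langle v_x,Ov_x\rangle+Y_O,$$

*where $Y_O$ preserves levels and vanishes at level zero. At level $k$,*

$$\|Y_O\,\omega J\|\le k\,\delta\,\|O\|\,\|\omega\|_\infty .$$

*Proof.* By the formula for $A^T$, $(Y_O\xi)(x;X)$ is a sum of $k$ terms. The $j$-th is $\langle v_x,Ov_{x_j}\rangle$ times $\xi$ with $x$ and $x_j$ exchanged. Take $\xi=\omega J\psi$ and exchange the names of these two integration variables. The squared norm of the $j$-th term is then at most

$$\|\omega\|_\infty^2\,\frac{\eta^k}{k!}\int d\mu^k\;\eta\int d\mu_x\,\langle v_x,Ov_{x_j}\rangle^2\langle v_x,\psi_k(X)\rangle^2 .$$

By Cauchy–Schwarz, Eq. (4) and $|v_{x_j}|^2\le q$, the inner integral, with its factor $\eta$, is at most $\delta^2\|O\|^2|\psi_k(X)|^2$. Summing the $k$ norms proves the bound. ∎

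Now fix $0<t<1$ and put $z=\sqrt t$. Let $\mathsf d_x\psi=\psi(D_t\cup\{x\})-\psi(D_t)$. We use two standard facts [14, Chs. 4 and 18].

- *Chaos expansion.* The map $\psi\mapsto(z^k\,\mathbb E\,\mathsf d_{x_1}\cdots\mathsf d_{x_k}\psi)_k$ is unitary from the square-integrable $\mathcal H$-valued functions of $D_t$ onto $\mathbb F$. If $\psi$ has finitely many levels, then $z\,\mathsf d_x\psi$ has components $\psi_{k+1}(x,\cdot)$.
- *Mecke's formula.* $\mathbb E\sum_{x\in D_t}f(x,D_t)=t\eta\int d\mu_x\,\mathbb Ef(x,D_t\cup\{x\})$.

If $\psi$ has finitely many levels, then $z\langle v_x,\psi(D_t\cup\{x\})\rangle$ is represented by $\mathcal A\psi$, where

$$\mathcal A=A+zJ .$$

Two applications of Mecke's formula show that $|D_t|\,|\psi|$ is square integrable, and hence so is $M[\nu_t]\psi$. Pair this vector with another finite-level vector and apply Mecke's formula again. Doing the same for $b[\nu_t]$, we find that $M[\nu_t]$ and $b[\nu_t]$ are represented by

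$$M=1-z^2J^TJ+\mathcal A^Tw^{-1}\mathcal A,\qquad b=z\,\mathcal A^Tw^{-1}\varphi-z^2J^T\varphi .\tag{B1}$$

These expressions make sense for complex $z$. We complexify the spaces, and extend transposes and the pairing $\langle\cdot,\cdot\rangle$ bilinearly. Norms remain Hermitian, and transposition preserves operator norms.

## APPENDIX C: ACCURACY OF THE PARTIAL SUMS

By homogeneity we take $\|\rho\|=1$.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\tau>1$ and $m\ge1$. Suppose that $h:=1-\tau q>0$ and $\varepsilon:=m\tau\delta/h^2\le c_0$. Then*

$$|R_k-L_k|\le C\varepsilon h^{-3}\tau^{-k}\qquad(k<m),\tag{C1}$$

$$\Big|R-\sum_{k<m}R_k\Big|\le\frac{Ch^{-5}(1+\kappa\eta)^2}{1-1/\tau}\,\tau^{-m}.\tag{C2}$$

*The first bound also holds for $\|\rho_k\|$ when $1\le k<m$, and the second for $\|g-\mathbb Eg^*-\sum_{k<m}\rho_k\|$.*

*Proof.* Put $n=2m$ and let $|z|^2\le\tau$. Note that $w\ge u\ge h$.

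**Step 1: truncation and factorization.** Restrict $\mathbb F$ to levels at most $n$ and $\mathbb G$ to levels at most $n-1$. Set $J$ to zero on level $n$. Let $\hat M(z)$ be given by Eq. (B1) with these truncated operators. The vector $b$ is unchanged.

Define

$$B=A^TJ,\qquad Z=Y_1J,\qquad \Lambda=A^Tw^{-1}A\succeq0 .$$

Lemma 2 gives

$$AB=pJ+Z,\qquad B^TB=J^TpJ+J^TZ,\qquad \|Z\|\le n\delta .$$

Write $\mathcal A=(A+zpJ)+zwJ$ and use the self-consistency relation $p+w=1$. This gives

$$\hat M=1+z(B+B^T)+z^2J^TpJ+(A+zpJ)^Tw^{-1}(A+zpJ).$$

With $U=1+zB$, this is the exact identity

$$\hat M=U^TU-z^2J^TZ+(AU-zZ)^Tw^{-1}(AU-zZ).\tag{C3}$$

At level zero $AA^T=p$, so $(1+\Lambda)A^T\varphi=A^Tw^{-1}\varphi$. Consequently

$$b=z\,U^T(1+\Lambda)A^T\varphi .\tag{C4}$$

**Step 2: inversion in a complex disc.** For small $c_0$,

$$\|zB\|^2\le\tau(q+n\delta)\le1-h/2 .$$

Hence $T=U^{-1}(1+\Lambda)^{-1/2}$ satisfies $\|T\|\le4/h$. Put

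$$Q=w^{-1/2}A(1+\Lambda)^{-1/2},\qquad V=z\,w^{-1/2}ZT .$$

Then $Q^TQ+(1+\Lambda)^{-1}=1$, $\|Q\|\le1$ and $\|V\|\le8\varepsilon$. Equation (C3) becomes

$$T^T\hat MT=1-z^2T^TJ^TZT-Q^TV-V^TQ+V^TV=1+O(\varepsilon)\tag{C5}$$

in operator norm. So $\hat M(z)$ is invertible throughout the disc.

By Eq. (C4), $T^Tb=z(1+\Lambda)^{1/2}A^T\varphi$. Its squared norm is $|z|^2\eta\int d\mu\,p\rho^2\le\eta$. Define

$$\hat\psi=\hat M^{-1}b=T(T^T\hat MT)^{-1}T^Tb,\qquad \psi^\circ=TT^Tb=z\,U^{-1}A^T\varphi .$$

Both are analytic in $z$, and

$$\|\hat\psi\|+\|\psi^\circ\|\le C\sqrt\eta/h,\qquad \|\hat\psi-\psi^\circ\|\le C\varepsilon\sqrt\eta/h .\tag{C6}$$

To any $\psi\in\mathbb F$ associate the residual $\rho-w^{-1/2}\langle v_\cdot,\psi\rangle$. Here $\rho$ sits at level zero and the test point is integrated against $\mu$. The linear part of this map has norm at most $(h\eta)^{-1/2}$. The residuals of $\hat\psi$ and $\psi^\circ$ therefore satisfy

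$$\|\hat\Delta\|+\|\Delta^\circ\|\le Ch^{-3/2},\qquad \|\hat\Delta-\Delta^\circ\|\le C\varepsilon h^{-3/2}.\tag{C7}$$

In $\hat M$, the terms of order $z^0$ and $z^2$ preserve the level, and the term of order $z$ changes it by one. In $b$, level one has order $z$ and level zero has order $z^2$. Expanding at $z=0$ shows that level $k$ of $\hat\psi$ is $z^k$ times an even function of $z$. The same is true of $\psi^\circ$.

Thus $\hat R=\langle\hat\Delta,\hat\Delta\rangle$ and $R^\circ=\langle\Delta^\circ,\Delta^\circ\rangle$ are analytic in $t=z^2$ for $|t|\le\tau$. Cauchy's estimate bounds their Taylor coefficients:

$$|\hat R_k|\le Ch^{-3}\tau^{-k},\qquad |\hat R_k-R_k^\circ|\le C\varepsilon h^{-3}\tau^{-k}.\tag{C8}$$

**Step 3: removing the truncation.** The top level $\hat\psi_n$ vanishes to order $n$ at $z=0$. The Schwarz lemma gives

$$\|\hat\psi_n\|\le C\frac{\sqrt\eta}h\Big(\frac{|t|}\tau\Big)^m .$$

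Now let $0<t<1$. In terms of the untruncated operators,

$$M\hat\psi-b=-z^2J^TJ\hat\psi_n+z\,\mathcal A^Tw^{-1}J\hat\psi_n .\tag{C9}$$

At level $n$, Lemma 2 gives $\|A^Tw^{-1}J\|^2\le(q+n\delta)/h^2\le h^{-2}$. So Eq. (C9) has norm at most $C\|\hat\psi_n\|/h$. The pointwise bound (A1) then gives, in mean square,

$$\|\Delta[\nu_t]-\hat\Delta\|\le Ch^{-5/2}(1+\kappa\eta)(t/\tau)^m .\tag{C10}$$

Together with Eq. (C7), this yields

$$|R(t)-\hat R(t)|\le Ch^{-5}(1+\kappa\eta)^2(t/\tau)^m .$$

Letting $t\to0$ shows that $R_k=\hat R_k$ for $k<m$. Letting $t\to1$, and summing the first bound of Eq. (C8) over $k\ge m$, proves Eq. (C2).

**Step 4: the ladders.** Put $\xi_k=B^{k-1}A^T\varphi$ and $O_*=\int d\mu\,vv^T/w$. Different levels are orthogonal, so $R_0^\circ=1$ and $R_k^\circ=\langle\xi_k,O_*\xi_k\rangle$ for $1\le k\le n$. We have

$$\|\xi_k\|^2\le\eta(q+n\delta)^k,\qquad \|O_*\|\le1/(h\eta).$$

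Let $\Phi(O)=\eta\int d\mu\,\langle v,Ov\rangle vv^T$, so that $\|\Phi(O)\|\le q\|O\|$. Below level $n$, Lemma 2 gives $\|B^TOB-\Phi(O)\|\le n\delta\|O\|$. Apply this $k-1$ times, and note that $\langle\xi_1,\Phi^{k-1}(O_*)\xi_1\rangle=L_k$. We obtain

$$|R_k^\circ-L_k|\le k\,n\delta\,(q+n\delta)^{k-1}/h\le C\varepsilon\tau^{-k}.$$

The last step uses $k(1-h/2)^{k-1}\le2/h$. With Eq. (C8), this proves Eq. (C1).

Finally, the mean of a residual is its level-zero component, which for $\Delta^\circ$ is exactly $\rho$. Applying Cauchy's estimate and the two limits of Step 3 to that component in Eqs. (C7) and (C10) proves the statements about $\rho_k$. ∎

**Proof of Theorem 1(b).** Take $\tau=1/\theta\le2$. Then $h\ge u/2$ and $1-1/\tau=u/2$, so Lemma 3 applies up to $m_*=\lfloor c_0u^2/(8\delta)\rfloor$. Using it with $m=k+1$ gives

$$|R_k-L_k|\le Cu^{-5}(k+1)\,\delta\,\theta^k\qquad(k<m_*).$$

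For $1\le m\le m_*$, write

$$R-R^{[m]}=\Big(R-\sum_{k<m_*}R_k\Big)+\sum_{m\le k<m_*}(R_k-L_k)-\sum_{k\ge m_*}L_k .$$

The middle term is at most $Cu^{-7}m\delta\theta^m$ in absolute value. The other two are at most $Cu^{-6}(1+\kappa\eta)^2\theta^{m_*}$, and $\theta^{m_*}\le2e^{-c_0u^3/(16\delta)}$. The mean is treated in the same way. ∎

**Proof of Theorem 1(c).** Take $\delta=q$, $c_1=c_0/4$ and $m_1=\lfloor c_1/(6q)\rfloor$. For $1\le j\le m_1$, Lemma 3 applies with $m=j$ and $\tau=c_1/(jq)\ge6$, and then $h\ge1/2$. Taking $j=k+1$ gives

$$|R_k|+\|\rho_k\|\le C\big((k+1)q/c_1\big)^k\qquad(k<m_1).$$

Successive bounds in this range have ratio at most $e/6<1/2$. Their sum over $m\le k<m_1$ is therefore at most $(Cmq)^m$. Equation (C2) with $j=m_1$ bounds what remains by $C(1+\kappa\eta)^26^{-m_1}$. ∎

## APPENDIX D: A FIXED NUMBER OF SAMPLES

We show that Lemma 3 holds in the canonical ensemble for $\tau=1/\theta$. This is the only case used in part (b).

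Here $D_t$ consists of $N$ independent slots, each empty with probability $1-t$. Put $z'=\sqrt{1-t}$. A function $F$ of one slot corresponds unitarily to a pair $(f_0,f)\in\mathbb R\oplus L^2(\mu)$ through the rotation

$$zF(x)=zf_0+f(x)-(1-z')\bar f,\qquad z'F(\text{empty})=z'f_0-z\bar f,$$

where $\bar f=\int d\mu\,f$. The constant function $1$ corresponds to $(1,0)$.

Take symmetric tensor powers, and multiply the component with $k$ factors in $L^2(\mu)$ by $\sqrt{\pi_k}$. This identifies the symmetric square-integrable $\mathcal H$-valued functions of the slots with levels $0,\dots,N$ of $\mathbb F$. Do the same for $N-1$ slots, using the factor

$$\sqrt{(N-1)\cdots(N-k)/N^k}=\sqrt{\pi_{k+1}}=\sqrt{\pi_k(1-k/N)}.$$

Mecke's formula is replaced by exchangeability: the expected sum over occupied slots is $tN$ times the expectation with the first slot occupied. The rotation above then shows that Eq. (B1) holds with $\mathcal A=A+zJ+E$, where

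$$(E\psi)_k(x;X)=\Big\langle v_x,\ z\big(\sqrt{1-k/N}-1\big)\psi_k(X)-(1-z')\int d\mu_y\,\psi_{k+1}(y,X)\Big\rangle .$$

Treat $z'$ as an independent complex variable with $|z'|\le2$. The conditions $\delta\ge(uN)^{-1/2}$ and $\varepsilon\le c_0$ imply $n<N$. On the truncated spaces, Jensen's inequality and $h\ge u/2$ give

$$\|E\|\le5\sqrt{n/N}\le C\varepsilon h^{5/2},\qquad\text{so}\qquad \|w^{-1/2}ET\|\le C\varepsilon h .$$

Also, $w^{-1/2}(A+zJ)T=Q-V+zw^{1/2}JT$ has norm at most $C/h$. Thus $E$ changes Eq. (C5) by $O(\varepsilon)$ and changes $T^Tb$ by $O(\varepsilon\sqrt\eta)$. Equations (C6) and (C7) remain valid, with the same $\psi^\circ=zU^{-1}A^T\varphi$.

At fixed $z'$, the relation between levels and powers of $z$ is unchanged, so the Schwarz bound holds. In Eq. (C9), the second term acquires a factor $\sqrt{1-n/N}$ and obeys the same estimate.

It remains to remove the square root in $z'$. The reflection $f\mapsto f-2\bar f$, applied to each of $x_1,\dots,x_k$, is orthogonal and fixes level zero. It commutes with $J$ and $w$, and intertwines $\mathcal A(z,z')$ with $\mathcal A(z,-z')$. Hence $\hat R$ and the level-zero part of $\hat\Delta$ are even in $z'$ as well as in $z$.

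Substituting $z^2=t$ and $z'^2=1-t$ therefore gives analytic functions on $|t|\le\tau$. The rest of the proof of Lemma 3 applies unchanged. ∎

## APPENDIX E: ERROR OF THE RENORMALIZED MODEL

Constants here may depend on $a$ and $\beta$. Let $g_r^*$ and $R^{(r)}$ be the predictor and the learning curve of the renormalized model. The symbols $\rho,\kappa,u,\delta$ refer to that model.

**Lemma 4.** *For $d\ge d_0(\beta)$, $r\ge1$ and $\eta\ge1$, in both ensembles,*

$$\mathbb E\|g^*-g_r^*\|^2\le C\,r^{2\beta}\eta^{6+2\beta}\Big(\frac{4(r+1)}d\Big)^{r+1}\|g\|^2 .$$

*Proof.* Condition on having $N\ge1$ points. Let $\vartheta=\max_{i\ne j}|x_i\cdot x_j|$, with $\vartheta=0$ if $N=1$. Let $\mathbf K$ and $\mathbf K_r$ be the two Gram matrices, including their noise terms. They have the same diagonal, so $\|\mathbf K-\mathbf K_r\|\le N\vartheta^{r+1}$. Also $\|\mathbf K_r^{-1}\|\le r^\beta/a$.

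For $j>j_0=\lceil\log(2N)/(1-\vartheta)\rceil$, the matrix with entries $(x_i\cdot x_{i'})^j$ is at least $1/2$, by diagonal dominance. For every $j$ it is positive semidefinite. Thus $\mathbf K\succeq(\sigma^2+\sigma_{j_0}^2)/2$, and Eq. (10) gives

$$\|\mathbf K^{-1}\|\le C\big(N/(1-\vartheta)\big)^\beta .$$

The resolvent identity reads

$$g^*-g_r^*=\Big[(K-K^{(r)})(\cdot,D)+K^{(r)}(\cdot,D)\,\mathbf K_r^{-1}(\mathbf K_r-\mathbf K)\Big]\mathbf K^{-1}g(D).$$

With $\zeta=\|K-K^{(r)}\|_{L^2(\mu\otimes\mu)}$, it follows that

$$\|g^*-g_r^*\|^2\le CN^{1+2\beta}\,\frac{\zeta^2+r^{2\beta}N^2\vartheta^{2(r+1)}}{(1-\vartheta)^{2\beta}}\sum_ig(x_i)^2 .$$

By rotation invariance, $\vartheta$ is independent of each single $x_i$. In expectation, the last sum can therefore be replaced by $N\|g\|^2$.

The inner product $t$ of two independent points has density proportional to $(1-t^2)^{(d-3)/2}$. Beta integrals give $\mathbb Et^{2j}\le(2j/d)^j$, and $\mathbb E(1-|t|)^{-4\beta}\le C$ for $d\ge d_0$. Hence $\zeta^2\le(2(r+1)/d)^{r+1}$. Summing over pairs also gives

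$$\mathbb E\,\vartheta^{4(r+1)}\le N^2\big(4(r+1)/d\big)^{2(r+1)},\qquad \mathbb E(1-\vartheta)^{-4\beta}\le CN^2 .$$

Cauchy–Schwarz now proves the lemma at fixed $N$. In the Poisson case, use $\mathbb EN^{6+2\beta}\le C\eta^{6+2\beta}$. ∎

On the sphere $\|g\|\le(1+\kappa\eta)\|\rho\|$, and $\kappa\le r^\beta/a$. Whenever $\epsilon_1\le1/2$ in Eq. (8), we have $R^{(r)}\ge\|\rho\|^2/2$. Lemma 4 and the triangle inequality then give

$$\Big|\sqrt R-\sqrt{R^{(r)}}\Big|\le C\,r^{2\beta}\eta^{4+\beta}\Big(\frac{4(r+1)}d\Big)^{(r+1)/2}\sqrt{R^{(r)}} .\tag{E1}$$

**Proof of Theorem 2(a).** Fix $r\ge2\alpha(5+\beta)$. Then $\kappa$ and $1/u$ are bounded, and Lemma 1 allows $\delta=C\eta^{-1/2}$ in both ensembles. So $\epsilon_1\to0$, and Eq. (E1) gives $R=R^{(r)}(1+O(d^{-\alpha}))$. Since $\eta\ge d$, the exponential term of Eq. (8) is also $O(d^{-\alpha})$. Theorem 1(b) proves the first claim.

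For the second claim, take $m=1$. It remains to compare Eq. (9) for the two models. Let $\lambda_l'$ be the eigenvalues of $K^{(r)}$, and let $\tilde\sigma^2=\sigma^2+\sigma_r^2$. Then $\lambda_l\ge\lambda_l'$, and

$$\sum_l\deg(l)(\lambda_l-\lambda_l')=\sigma_r^2,\qquad \sum_l\deg(l)(\lambda_l-\lambda_l')^2=\zeta^2 .$$

Write the equations for the two effective ridges as $H(\lambda_*)=\eta$ and $H_r(\lambda_*')=\eta$. Both functions are strictly decreasing. Subtraction and Cauchy–Schwarz give

$$0\le H_r(\lambda)-H(\lambda)\le\frac2{\lambda^2}\sum_l\deg(l)(\lambda_l-\lambda_l')\lambda_l\le\frac{2\zeta}{\lambda^2}.$$

Moreover, $\lambda_*'\ge\tilde\sigma^2/\eta$, and $H_r(\lambda)-\tilde\sigma^2/\lambda$ is nonincreasing. Put $\iota=8\zeta\eta/\tilde\sigma^4$, which is below $1/2$ for large $d$. Then $H(\lambda_*')\le\eta\le H((1-\iota)\lambda_*')$, so $\lambda_*=\lambda_*'(1+O(\zeta\eta))$.

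It follows that each factor $\lambda_*/(\lambda_l+\lambda_*)$ differs between the models by a relative $O(\zeta\eta)$. By the triangle inequality in $\ell^2$ with weights $\deg(l)$, the two values of $\sqrt\gamma$ differ by $O(\zeta\eta)$. In the renormalized model $1-\gamma\ge u$. Hence $R_{\rm spec}=R_r^{[1]}(1+O(\zeta\eta))$, and $\zeta\eta=O(d^{-\alpha})$. ∎

**Proof of Theorem 2(b).** Take $r+1=\lfloor\min(d/8,\eta^{\beta'})\rfloor$. Then $u\ge c\eta^{-\beta\beta'}$, and by Sec. V we may use $\delta=4\eta^{-1/3}$ in both ensembles. Since $(2+8\beta)\beta'=1/3$,

$$u^{-8}\delta\le C\eta^{-2\beta'} .$$

Thus $\epsilon_1\to0$. For the largest $m$ allowed in Theorem 1(b), which is at most $\eta^{1/3}$, we get $\epsilon_m\le\eta^C\exp(-c\eta^{2\beta'})$.

The relative error in Eq. (E1) is at most $\eta^C2^{-(r+1)/2}$. For large $d$, and $\log\eta$ at most a small enough multiple of $d$, the combined error is at most $\exp(-c\min(d,\eta^{\beta'}))$ after decreasing $c$. ∎
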